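\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\begin{center}
{\large\bf On the Number of Nominal Solves Needed to Assess Robustness\\ in Nonconvex Optimization}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}.\quad We determine how accurately the price of robustness can be estimated by solving nominal problems. The feasible set is compact, possibly nonconvex, and accessible only through a solver that breaks ties consistently. Each uncertain term of the objective function is monotone in a linear form of its parameters, in a direction that may depend on the decision. Errors are averaged over nominal parameters drawn uniformly from a ball of radius $\rho$ in $\R^m$. For Lipschitz constant $L$ and uncertainty radius $\delta$, every estimate based on one solve has error at least $L\delta/16$ on some model. Two solves achieve error at most $L\delta\min\{1,m\delta/\rho\}$ on every model and, for Euclidean parameter blocks, no number of solves improves this bound by more than an absolute constant. With $s$ scalar parameters, obtaining a robust minimizer with probability tending to one as $\delta/\rho\to0$, uniformly over models, takes exactly $s+1$ solves.

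\medskip
\noindent{\bf Keywords}: sensitivity analysis, robustness, nonconvex optimization, lower bounds, smoothed analysis.

\medskip

\section{Introduction}

An analyst with a working mixed-integer model can usually rerun it with new parameter values. Building its robust counterpart is a much larger undertaking. It is therefore useful to know beforehand how much the minimum value would increase, a quantity known as the price of robustness \cite{BS04}. Royset \cite{Royset} estimates this price for nonconvex models with sum-of-max objective functions by differentiating at a single nominal minimizer. The supporting theorem bounds a local Lipschitz modulus at radius zero, while the accuracy at positive radii is assessed numerically, with a median error of 12\%. This leaves a question:
\begin{quote}
How accurate can an estimate from one nominal solve be, and what is gained by solving again?
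\end{quote}

We answer it for models whose terms are monotone in a decision-dependent direction. These include affine objectives and one-sided elastic penalties. We seek guarantees that hold for every feasible set, on average over the nominal parameters. For affine objectives and Euclidean blocks, the estimate of \cite{Royset} turns out to be optimal up to a constant, even among procedures with unlimited solves. Once elastic penalties are allowed, no estimate from one solve improves the order of the trivial guarantee. One additional solve, at the worst-case parameters of the nominal minimizer, restores the optimal accuracy. Reaching a robust {\em decision} is harder: with $s$ scalar parameters and a small radius, $s+1$ solves are sufficient and in general necessary.

First-order expansions of robust values \cite{Pang,GKL,BDOW} concern a fixed problem as the radius vanishes. Our bounds hold at each radius and do not depend on the feasible set. Nominal solvers have been used to solve robust problems under budgeted uncertainty \cite{BS03}, under convexity \cite{BHKM}, and with randomized decisions \cite{CLSS}. In the worst case, polynomially many calls do not suffice \cite{Buchheim}. Re-solving at a worst case is also not new. Aigner et al.\ \cite[Section 3.1]{ABRW} use the resulting lower bound to decide whether a distributionally robust problem needs to be solved. We know of no earlier guarantee that this bound is second-order accurate uniformly over nonconvex feasible sets, and of no matching lower bound.

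The proofs draw on several known ideas. Averaging over the data follows the smoothed analysis of discrete optimization \cite{BV}. The error bound uses two volume-preserving shifts, modeled on Ta-Shma's proof of the isolation lemma \cite{TaShma}. The second shift comes from an optimistic counterpart of the problem and is what controls the second solve. One construction uses the Poisson form of the Gumbel-max trick; see \cite{MTM}. The count $s+1$ parallels the complexity of finding the sink in a decomposable unique sink orientation of a cube \cite{SS,WW}. We borrow the convergence argument of \cite[Theorem 18]{WW}, and our lower bound is in the spirit of the adversary arguments for such orientations. The new step is to show that a small uncertainty box is decomposable with high probability whatever the feasible set. This rests on the multidimensional Marcus--Tardos theorem \cite{MT,KM}.

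Section 2 states the results. Section 3 relates them to the models in \cite{Royset} and shows why some assumptions are needed. Section 4 contains the proofs.

\section{Accuracy of Nominal Solves}

As in \cite{Royset}, the parameter vector $u=(u^1,\dots,u^s)\in\R^m$ has blocks $u^k\in\R^{m_k}$, each equipped with a norm $\|\cdot\|_{(k)}$, and the objective function is
\[
f(u,x)=f_0(x)+\sum_{k=1}^s\max_{i=1,\dots,r_k}f_{ik}(u^k,x).
\]
Let $\|u\|=\max_k\|u^k\|_{(k)}$, with unit ball $B$ and dual norm $\|\cdot\|_*$. For a feasible set $X\subset\R^n$, the min-value function and the {\em price of robustness} at radius $\delta>0$ are
\[
p(u,\delta)=\min_{x\in X}\max_{v\in u+\delta B}f(v,x),\qquad \pi(u)=p(u,\delta)-p(u,0).
\]
Here $p(u,0)$ is the minimum value of the {\em nominal problem} of minimizing $f(u,\cdot)$ over $X$. A {\em solve} at $v$ returns a minimizer $x(v)$ of $f(v,\cdot)$ over $X$.

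\begin{assumption}[monotone terms]\label{a:mon}
The set $X$ is nonempty and compact, $f$ is continuous, and $|f(u,x)-f(v,x)|\le L\|u-v\|$ for $x\in X$. For each $k$ and $x\in X$,
\[
\max_{i}f_{ik}(u^k,x)=h_k\big(\langle a_k(x),u^k\rangle,x\big),
\]
where $h_k(\cdot,x)$ is nondecreasing, $a_k$ is Borel measurable, and $a_k(x)$ has dual norm one.
\end{assumption}

\begin{assumption}[ties]\label{a:ties}
Either $X$ is finite and the solver returns the first minimizer in a fixed ordering of $X$, or the nominal problem has a unique minimizer for almost every $u$.
\end{assumption}

Assumption \ref{a:mon} covers terms that are affine in $u^k$ and penalties $\max\{0,\langle g(x),u^k\rangle-b(x)\}$. For a scalar parameter, it allows any term that is increasing for some decisions and decreasing for the others. We fix a Borel mapping $w:X\to B$ with $\langle a_k(x),w^k(x)\rangle=1$ for all $k$. Then $u+\delta w(x)$ is a worst case for $x$ in $u+\delta B$, and $u-\delta w(x)$ is a best case.

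Throughout, the nominal vector $\bar u$ is uniformly distributed on $\rho B$ for some $\rho>0$. (Centering at the origin is only a translation.) A {\em procedure} knows $f$, $L$, $\delta$, $\rho$, and $\bar u$, but not $X$. It makes solves at any points of $\R^m$, chosen adaptively and possibly at random. Since $0\le\pi\le L\delta$, the error $L\delta/2$ is attainable without solving anything.

\begin{theorem}[lower bounds]\label{t:low}
Let $L,\delta,\rho>0$ and the block sizes be arbitrary.
\begin{enumerate}
\item[(a)] For every procedure that makes one solve, there is a model satisfying Assumptions \ref{a:mon} and \ref{a:ties}, with a single one-sided penalty, on which the expected absolute error in estimating $\pi(\bar u)$ is at least $L\delta/16$.
\item[(b)] Suppose that the block norms are Euclidean. There are an objective function that is affine in $u$ and finite sets $X\subset X'$, both satisfying Assumption \ref{a:mon}, whose nominal problems have the same minimizers at every $v\in\R^m$ and whose prices satisfy
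\[
\E\big[\pi_X(\bar u)-\pi_{X'}(\bar u)\big]\ge\tfrac1{250}\,L\delta\min\{1,m\delta/\rho\}.
\]
Hence every procedure, with any number of solves, has expected absolute error at least $\frac1{500}L\delta\min\{1,m\delta/\rho\}$ on one of these two models.
\end{enumerate}
\end{theorem}

The proof shows that (a) remains true if the solver also discloses the feasible set near its minimizer. Lagrange multipliers therefore do not help.

To match the bound in (b), we solve at $\bar u$, move to the worst case of the minimizer, and solve once more:
\[
\hat\pi(u)=\max\Big\{0,\ p\big(u+\delta w(x(u)),0\big)-p(u,0)\Big\}.
\]
For comparison, when all $r_k=1$, the estimate of \cite{Royset} is $\tilde\pi(u)=\delta\|\nabla_1f(u,x(u))\|_*$, where $\nabla_1$ is the gradient with respect to $u$.

\begin{theorem}[two solves]\label{t:up}
Under Assumptions \ref{a:mon} and \ref{a:ties}, one has $0\le\hat\pi\le\pi$ and
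\[
\E\big[\pi(\bar u)-\hat\pi(\bar u)\big]\le L\delta\min\{1,m\delta/\rho\}.
\]
Suppose in addition that all $r_k=1$, the functions $f_{1k}$ are continuously differentiable, and
\begin{equation}\label{e:taylor}
\big|f(u+d,x)-f(u,x)-\langle\nabla_1f(u,x),d\rangle\big|\le\tfrac12\beta\|d\|^2\qquad\text{for all }u,d\text{ and }x\in X.
\end{equation}
Then $\E|\pi(\bar u)-\tilde\pi(\bar u)|\le L\delta\min\{1,m\delta/\rho\}+\frac32\beta\delta^2$.
\end{theorem}

For Euclidean blocks, the two theorems determine the best achievable error up to absolute constants. It is of order $L\delta$ with one solve, and of order $L\delta\min\{1,m\delta/\rho\}$ with two or more. Nominal solves thus beat the trivial guarantee by a large factor exactly when $\delta$ is small relative to $\rho/m$. For affine objectives we have $\beta=0$, and $\tilde\pi$ already attains the optimal order.

The first bound extends to two-sided penalties that have a flat bottom. The orientation of such a term is read off at a random nearby point.

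\begin{corollary}[dead zones]\label{c:dead}
Let $\eta>\delta$, and let $b_k:X\to[-\infty,\infty]$ be Borel functions. In Assumption \ref{a:mon}, suppose instead that $h_k(\cdot,x)$ is nonincreasing on $(-\infty,b_k(x)+\eta]$ and nondecreasing on $[b_k(x)-\eta,\infty)$. Retain Assumption \ref{a:ties}. Draw $c$ uniformly from $\bar u+(\eta-\delta)B$, and compute $\hat\pi$ with the sign of $w^k(x)$ reversed whenever $\langle a_k(x),c^k\rangle<b_k(x)$. Then
\[
\E\big|\pi(\bar u)-\hat\pi(\bar u)\big|\le Lm\delta^2\Big(\frac1\rho+\frac1{\eta-\delta}\Big).
\]
\end{corollary}

We next ask for a decision that attains the robust value. Since $X$ is unknown, the candidates are the decisions that the solver returns. The natural method continues the two solves above:
\begin{equation}\label{e:iter}
v^0=\bar u,\qquad v^{t+1}=\bar u+\delta w\big(x(v^t)\big).
\end{equation}

\begin{theorem}[robust decisions]\label{t:dec}
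Suppose that all $m_k=1$ and $B=[-1,1]^s$.
\begin{enumerate}
\item[(a)] There is a constant $C_s$, depending only on $s$, such that under Assumptions \ref{a:mon} and \ref{a:ties}, one has $v^{s+1}=v^s$ with probability at least $1-C_s\delta/\rho$. In that event, the decision $x(v^s)$ returned by solve number $s+1$ is a robust minimizer, and $p(v^s,0)=p(\bar u,\delta)$.
\item[(b)] Let $L,\delta,\rho>0$. For every procedure that makes at most $T$ solves, there is a model with finite $X$ satisfying Assumptions \ref{a:mon} and \ref{a:ties} for which the following holds. The probability that some returned decision has worst-case cost at most $p(\bar u,\delta)+L\delta/(2s)$ is no greater than
\[
2^{-s}\sum_{i=0}^{T-1}\binom si .
\]
\end{enumerate}
\end{theorem}

Thus, $s$ solves fail with probability at least $2^{-s}$ however small $\delta$ is, and $s/4$ solves succeed with probability at most $e^{-s/8}$ by Hoeffding's inequality. In contrast, the failure probability of $s+1$ solves is $O(\delta/\rho)$, and success is certified by the equality $v^{s+1}=v^s$.

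Two restrictions should be noted. Our proof gives a constant $C_s$ that grows faster than exponentially, so (a) is a statement about small radii at fixed $s$. We do not know whether $C_s$ can be polynomial. The model in (b) has tied nominal minimizers, which the solver orders lexicographically. The ties can be removed if solves are confined to a fixed finite set of parameter vectors, as they are in floating-point arithmetic; see the end of Section 4.

\section{Applications and Counterexamples}

\subsection{Defense Planning Models}

In the search and missile-load models of \cite{Royset}, all decisions share a worst case. With that choice of $w$, the second solve is the robust problem itself, and $\hat\pi$ is exact. Theorem \ref{t:up} shows that the same two solves remain second-order accurate on average when the worst case varies with the decision.

The technology-investment model has no common worst case. Its terms are $h(100-\langle u^k,z\rangle)$, where $z$ is the investment vector and the convex penalty $h$ vanishes on $[0,5]$. It has the dead-zone form of Corollary \ref{c:dead} with $\eta=2.5/\max\|z\|_2$, the maximum being over feasible investments. This model has $m=3000$ parameters, so the guarantee is informative only at radii far below those tested in \cite{Royset}. Our results delimit what can be promised across models and do not predict the errors in those experiments.

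\subsection{Two-Sided Penalties without a Dead Zone}

Some form of monotonicity is needed. Let $m=1$, $A=\rho+\delta$, and
\[
f\big(u,(c,z_1,z_2)\big)=c+L\max\{0,\ u-z_1,\ z_2-u\},\qquad X=\{(0,z,z)\,:\,|z|\le A\}.
\]
The price is $L\delta$ at every $\bar u\in[-\rho,\rho]$. Now add the decision $(\zeta,A,-A)$ with $0<\zeta<L\delta$. Its cost at any $v$ is $p(v,0)+\zeta$, so no solve returns it. Yet it lowers the price to $\zeta$ throughout $[-\rho,\rho]$. Letting $\zeta\downarrow0$, we see that on the full model class of \cite{Royset}, no number of solves guarantees a smaller error than the constant guess $L\delta/2$.

\subsection{A Robust Minimizer That Is Never Nominal}

Averaging over $\bar u$ is also needed. Let $m=1$ and $\delta\le\rho$, and consider three decisions with costs $Lu$, $-Lu$, and $L\delta/2$. The third is never a nominal minimizer. Its presence changes $\pi(0)$ from $L\delta$ to $L\delta/2$, so no procedure is second-order accurate at every $\bar u$. It is also the only robust minimizer when $|\bar u|<\delta/2$. Every procedure therefore misses the robust minimizer with probability at least $\delta/(2\rho)$, and the order $\delta/\rho$ in Theorem \ref{t:dec}(a) cannot be improved.

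\section{Proofs}

\noindent{\bf Proof of Theorem \ref{t:low}(a).} Fix $a\in\R^{m_1}$ of dual norm one and write $t=\langle a,u^1\rangle$. Let $\theta$ be uniform on $[0,\delta)$, and let $\xi_j$, $j\in\mathbb Z$, be independent uniform signs. Define
\[
\Lambda(z)=\operatorname{dist}(z-\theta,\delta\mathbb Z),\qquad j(z)=\lfloor(z-\theta)/\delta\rfloor,\qquad g(z)=\tfrac L2z+\tfrac L4\xi_{j(z)}\Lambda(z).
\]
The function $g$ is continuous and piecewise affine, with slopes $L/4$ and $3L/4$. Take
\[
f\big(u,(c,z)\big)=c+L\max\{0,t-z\},\qquad X=\{(g(z),z)\,:\,|z|\le\rho+\delta\}.
\]
Since the slopes lie in $(0,L)$, the nominal minimizer is unique, and its component $z$ is the projection of $t$ on $[-\rho-\delta,\rho+\delta]$. The robust problem replaces $t$ by $t+\delta$. For $u=\bar u$ we have $|t|\le\rho$, and so
\[
\pi(\bar u)=g(t+\delta)-g(t)=\tfrac12L\delta+\tfrac14L\big(\xi_{j(t)+1}-\xi_{j(t)}\big)\Lambda(t).
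\]
Fix $\bar u$ and the randomness of the procedure. This fixes the point of the solve and the returned component $z$. Suppose that the procedure is told both $\theta$ and $\xi_{j(z)}$. These determine the answer and, almost surely, $X$ in a neighborhood of it.

At least one of the indices $j(t)$ and $j(t)+1$ differs from $j(z)$. Given $\theta$ and all signs except that one, the estimate is fixed, while $\pi(\bar u)$ takes two equally likely values at distance $L\Lambda(t)/2$. The conditional expected error is therefore at least $L\Lambda(t)/4$. The mean of $\Lambda(t)$ over $\theta$ is $\delta/4$, so the overall expected error is at least $L\delta/16$. Some realization of $(\theta,\xi)$ attains this bound.\qed

\medskip
\noindent{\bf Proof of Theorem \ref{t:low}(b).} Let $f(u,(c,a))=c+\langle a,u\rangle$. The worst-case cost of $(c,a)$ is then $f(u,(c,a))+\delta\|a\|_*$, where $\|a\|_*=\sum_k\|a^k\|_2$. Set $L_k=Lm_k/m$ and $\lambda=m/(4L\rho)$. Let $\mu$ be the law of a vector whose blocks are independent and uniform on the spheres of radii $L_k$. Let $(t_i,a_i)$, with $t_1<t_2<\cdots$, be a Poisson process on $(0,\infty)\times\R^m$ with intensity $dt\,\mu(da)$, and put $c_i=\lambda^{-1}\log t_i$. For an integer $N\ge2$ and $\zeta>0$, define
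\[
X=\{(c_i,a_i):i\le N\},\qquad X'=X\cup\Big\{\Big(\frac{c_i+c_j}2+\zeta,\ \frac{a_i+a_j}2\Big):i<j\le N\Big\}.
\]
At every $v$, an added decision costs strictly more than one of its two parents. The two models thus have the same nominal minimizers, and we let the solver order $X$ in the same way in both. Since $\|a_i\|_*=L$ for all $i$, we have $\pi_X\equiv L\delta$.

Fix $u\in\rho B$. Let $a$ and $a'$ belong to the best and second-best decisions of $X$ at $u$. Let $\gamma$ be the difference of their costs, and let $\Delta=L-\|(a+a')/2\|_*$. Using their midpoint in the robust problem gives
\begin{equation}\label{e:gain}
\pi_X(u)-\pi_{X'}(u)\ge\max\{0,\ \delta\Delta-\gamma/2\}-\zeta .
\end{equation}
Almost surely $c_i\to\infty$, and the $a_i$ are bounded. For large $N$, the two best decisions are therefore those of the entire process, whose law we now compute.

Decision $i$ costs $\lambda^{-1}\log t_i'$, where $t_i'=t_ie^{\lambda\langle a_i,u\rangle}$. By the mapping theorem, the points $(t_i',a_i)$ form a Poisson process with intensity $dt'\,e^{-\lambda\langle a,u\rangle}\mu(da)$. The ratio of its first two arrival times is uniform on $(0,1)$, so $\gamma$ is exponential with rate $\lambda$. Moreover, $\gamma$, $a$, and $a'$ are independent, and the last two have density proportional to $e^{-\lambda\langle a,u\rangle}$ with respect to $\mu$.

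Consider a block of dimension $d=m_k$, and set $\kappa=\lambda L_k\|u^k\|_2\le d/4$. We claim that $\|\E a^k\|_2\le L_k/2$, which is clear if $u^k=0$. Otherwise, $\E a^k$ is parallel to $u^k$. Let $y$ be the component of $a^k/L_k$ in the direction of $-u^k$. If $d=1$, then $\E y=\tanh\kappa\le1/4$. If $d\ge2$, then $y$ has density proportional to $e^{\kappa y}(1-y^2)^{(d-3)/2}$. Integration by parts gives $(d-1)\E y=\kappa\E[1-y^2]$, so $0\le\E y\le d/(4(d-1))\le1/2$. This proves the claim. Consequently,
\[
\E\Big\|\frac{a^k+a'^k}2\Big\|_2\le\Big(\frac{L_k^2+\|\E a^k\|_2^2}2\Big)^{1/2}\le\sqrt{5/8}\,L_k\le\tfrac45L_k,
\]
and $\E\Delta\ge L/5$. Jensen's inequality, applied conditionally on $\gamma$, yields
\[
\E\max\{0,\delta\Delta-\gamma/2\}\ge\frac{L\delta}{10}\,\mathbb P\Big(\gamma\le\frac{L\delta}5\Big)=\frac{L\delta}{10}\big(1-e^{-m\delta/(20\rho)}\big)\ge\frac{L\delta}{210}\min\{1,m\delta/\rho\}.
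\]
Average \eqref{e:gain} over $u=\bar u$ and apply Fatou's lemma as $N\to\infty$. For large $N$ and small $\zeta$, some realization of the process satisfies the asserted bound with the constant $1/250$. A procedure receives identical answers in the two models, so its two expected errors add up to at least $\E[\pi_X(\bar u)-\pi_{X'}(\bar u)]$.\qed

\medskip
For the remaining proofs, let $f_+(u,x)$ and $f_-(u,x)$ be the maximum and minimum of $f(\cdot,x)$ over $u+\delta B$. Let $p_+(u)$, $p_0(u)$, and $p_-(u)$ be the minimum values of $f_+(u,\cdot)$, $f(u,\cdot)$, and $f_-(u,\cdot)$ over $X$. Then $\pi=p_+-p_0$, and
\begin{equation}\label{e:sandwich}
p_-(u)\le p_0(v)\le p_+(u)\qquad\text{for }v\in u+\delta B.
\end{equation}
In particular, $0\le\hat\pi\le\pi\le L\delta$.

\begin{lemma}\label{l:main}
Let $D\subset\R^m$ be compact and convex with positive volume. Set $D'=\{v:v+\delta B\subset D\}$ and $\tau=1-\vol D'/\vol D$. Suppose that $X$ is nonempty and compact, $f$ is continuous and $L$-Lipschitz in $u$, Assumption \ref{a:ties} holds, and $w:X\to B$ is a Borel mapping with
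\begin{equation}\label{e:orient}
f_\pm(u,x)=f\big(u\pm\delta w(x),x\big)\qquad\text{for }u\in D,\ x\in X.
\end{equation}
If $u$ is uniform on $D$, then $\E[\pi(u)-\hat\pi(u)]\le L\delta\tau$. Under the additional hypotheses in Theorem \ref{t:up}, one also has $\E|\pi(u)-\tilde\pi(u)|\le L\delta\tau+\frac32\beta\delta^2$.
\end{lemma}

\noindent{\bf Proof.} Normalize volume so that $\vol D=1$. We begin with a finite, ordered set $X$. This case does not use continuity in $x$.

{\em First shift.} For $v\in D'$, let $x=x(v)$ and $u=S(v)=v-\delta w(x)\in D$. By \eqref{e:orient}, every $x'\in X$ satisfies
\[
f_+(u,x)=f(v,x)\le f(v,x')\le f_+(u,x'),
\]
and the first inequality is strict if $x'$ precedes $x$. Thus, $x$ is the first minimizer of $f_+(u,\cdot)$ and $p_+(u)=p_0(v)$. It follows that $u$ determines $x$, and hence $v$. So $S$ is injective. It is a translation on each of finitely many Borel sets, and therefore preserves volume. By \eqref{e:sandwich},
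\[
\pi(S(v))=p_0(v)-p_0(S(v))\le p_0(v)-p_-(v).
\]
The set $D\setminus S(D')$ has volume $\tau$, which gives
\begin{equation}\label{e:first}
\int_D\pi\le\int_{D'}(p_0-p_-)+L\delta\tau .
\end{equation}

{\em Second shift.} For $v\in D'$, now let $x$ be the first minimizer of $f_-(v,\cdot)$, and set $u=S_-(v)=v-\delta w(x)\in D$. Every $x'\in X$ satisfies
\[
f(u,x)=f_-(v,x)\le f_-(v,x')\le f(u,x'),
\]
and again the first inequality is strict if $x'$ precedes $x$. Thus, $x(u)=x$, $p_0(u)=p_-(v)$, and $v=u+\delta w(x(u))$. In other words, if the first solve is made at $u$, then the second is made at $v$. Hence $S_-$ is injective and volume preserving, and $\hat\pi(S_-(v))=p_0(v)-p_-(v)$. Since $\hat\pi\ge0$,
\[
\int_D\hat\pi\ge\int_{D'}(p_0-p_-).
\]
Subtracting this from \eqref{e:first} proves the first bound.

{\em The gradient estimate.} Evaluating the worst case of $x(u)$ and using \eqref{e:taylor} gives $\pi\le\tilde\pi+\beta\delta^2/2$. For $v\in D'$ and $x=x(v)$, \eqref{e:orient} and \eqref{e:taylor} give
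\[
\pi(S(v))\ge f(v,x)-f(S(v),x)=f(v,x)-f_-(v,x)\ge\tilde\pi(v)-\beta\delta^2/2 .
\]
Since $\tilde\pi\le L\delta$, integration yields $\int_D(\tilde\pi-\pi)\le L\delta\tau+\beta\delta^2/2$. The second bound now follows from
\[
|\pi-\tilde\pi|=(\tilde\pi-\pi)+2\max\{0,\pi-\tilde\pi\}\le(\tilde\pi-\pi)+\beta\delta^2 .
\]

{\em Compact feasible sets.} Suppose that the minimizer is unique almost everywhere, and fix $\zeta>0$. By Lusin's theorem, applied to the law of $x(u)$, there is a compact set $K\subset X$ such that the restriction of $w$ to $K$ is continuous and $\mathbb P(x(u)\notin K)\le\zeta$. Choose increasing finite sets $X_\nu\subset X$ whose union is dense in $X$ and meets $K$ in a dense subset of $K$. The $\nu$th model has feasible set $X_\nu$, and $\zeta$ is added to the cost of each decision outside $K$. The bounds already proved apply to it. Its nominal and robust values are $L$-Lipschitz. At each point, they lie between the original values and the original values plus $\zeta+o(1)$.

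Let $u$ have a unique minimizer $x(u)\in K$. The nominal values at $u$ then converge to $p_0(u)$. Hence the minimizers $x_\nu(u)$ lie in $K$ for large $\nu$ and converge to $x(u)$. It follows that $w(x_\nu(u))\to w(x(u))$ and, in the smooth case, $\tilde\pi_\nu(u)\to\tilde\pi(u)$. Also, $\pi_\nu(u)$ and $\hat\pi_\nu(u)$ are within $\zeta+o(1)$ of $\pi(u)$ and $\hat\pi(u)$. Fatou's lemma gives both bounds for the original model, with an additional term $(2+L\delta)\zeta$. Let $\zeta\downarrow0$.\qed

\medskip
\noindent{\bf Proof of Theorem \ref{t:up}.} Assumption \ref{a:mon} implies \eqref{e:orient}. Apply Lemma \ref{l:main} with $D=\rho B$, for which $\tau=1-\max\{0,1-\delta/\rho\}^m\le\min\{1,m\delta/\rho\}$.\qed

\medskip
\noindent{\bf Proof of Corollary \ref{c:dead}.} Put $r=\eta-\delta$. We may assume that $\delta<\min\{\rho,r\}$, since the bound is otherwise trivial. Given $c$, the vector $\bar u$ is uniform on $D_c=\rho B\cap(c+rB)$. If $v\in D_c+\delta B$, then $|\langle a_k(x),v^k-c^k\rangle|\le\eta$. On this range of arguments, $h_k(\cdot,x)$ is nondecreasing if $\langle a_k(x),c^k\rangle\ge b_k(x)$ and nonincreasing otherwise. The modified mapping $w$ therefore satisfies \eqref{e:orient} on $D_c$, and Lemma \ref{l:main} applies with some $\tau_c$.

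The density of $c$ is $\vol D_c/(\vol(\rho B)\vol(rB))$, and $D_c'=(\rho-\delta)B\cap(c+(r-\delta)B)$. Fubini's theorem gives
\[
\E\tau_c=1-\frac{\int\vol D_c'\,dc}{\vol(\rho B)\vol(rB)}=1-\Big(1-\frac\delta\rho\Big)^m\Big(1-\frac\delta r\Big)^m\le\frac{m\delta}\rho+\frac{m\delta}r ,
\]
which completes the proof.\qed

\medskip
The next proof uses the following result of Klazar and Marcus \cite[Theorem 3.1]{KM}. {\em For positive integers $j$ and $\ell$, there is a constant $K(j,\ell)$ with the following property. If $\sigma_1,\dots,\sigma_j$ are permutations of $\{1,\dots,\ell\}$ and $Z\subset\{1,\dots,N\}^j$ has more than $K(j,\ell)N^{j-1}$ elements, then $Z$ contains points $z^1,\dots,z^\ell$ such that $z^i_k<z^{i'}_k$ whenever $\sigma_k(i)<\sigma_k(i')$.}

\medskip
\noindent{\bf Proof of Theorem \ref{t:dec}(a).} Write $\omega(v)=w(x(v))\in\{-1,1\}^s$. In this proof, superscripts index points and subscripts index coordinates. Under the second alternative of Assumption \ref{a:ties}, we discard a null set of $\bar u$ so that the minimizer is unique at every point of $\bar u+\delta\mathbb Z^s$. Only such points occur below.

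{\em Step 1: Cycles are trivial.} Suppose that $y^1,\dots,y^\ell$ and $y^{\ell+1}=y^1$ satisfy
\begin{equation}\label{e:cycle}
\omega_k(y^i)\,(y^{i+1}_k-y^i_k)\le0\qquad\text{for all }i\text{ and }k.
\end{equation}
By monotonicity, $p_0(y^{i+1})\le f(y^{i+1},x(y^i))\le p_0(y^i)$. Going around the cycle forces equality, so $x(y^i)$ is a minimizer at $y^{i+1}$. Hence $x(y^{i+1})$ equals or precedes $x(y^i)$. Going around once more shows that all the decisions $x(y^i)$ coincide.

{\em Step 2: Mixed faces are rare.} A {\em face} is specified by a set $J\subset\{1,\dots,s\}$ of free coordinates and signs $\epsilon_k$ for $k\notin J$. At a center $u$, it consists of the points
\[
F(u)=\big\{u+\delta e\ :\ e_k\in\{-1,0,1\}\text{ for }k\in J,\ \ e_k=\epsilon_k\text{ for }k\notin J\big\}.
\]
Call it {\em mixed at $u$} if $J\ne\emptyset$ and, for every $k\in J$, the sign $\omega_k$ takes both values on $F(u)$.

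Fix a face with $j=|J|\ge1$, and set $\ell=j+1$. We may assume that $N=\lfloor\rho/\delta\rfloor\ge1$, since we will have $C_s\ge1$. Condition on $\bar u_k$ for $k\notin J$ and on $\bar u_k$ modulo $2\delta$ for $k\in J$. Then $\bar u$ is uniform on a $j$-dimensional grid with spacing $2\delta$ and with $N$ or $N+1$ points per coordinate.

Suppose that the face is mixed at a grid point $u$. Choose one point of $F(u)$ and then, for each $k\in J$, a point of $F(u)$ with the opposite sign $\omega_k$. This produces a list of $\ell$ points, possibly with repetitions. The {\em type} of $u$ is the corresponding list $(\omega^1,\dots,\omega^\ell)$ of sign vectors restricted to $J$. There are at most $2^{j\ell}$ types.

Fix a type and $k\in J$. With indices modulo $\ell$, we seek a permutation $\sigma_k$ such that
\[
\sigma_k(i+1)<\sigma_k(i)\ \text{ if }\omega^i_k=1,\qquad\sigma_k(i+1)>\sigma_k(i)\ \text{ if }\omega^i_k=-1 .
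\]
These conditions orient the edges of a cycle of length $\ell$. Both signs occur, so the orientation is acyclic, and a topological order furnishes $\sigma_k$.

Suppose that more than $K(j,\ell)(N+1)^{j-1}$ grid points have this type. The theorem of Klazar and Marcus gives such points $u^1,\dots,u^\ell$ with
\[
\omega^i_k\,(u^{i+1}_k-u^i_k)\le-2\delta\qquad\text{for all }i\text{ and all }k\in J.
\]
Let $y^i$ be the $i$th point in the list of $u^i$, so that $\omega(y^i)$ agrees with $\omega^i$ on $J$. We have $\|y^i-u^i\|\le\delta$, and all the $y^i$ agree outside $J$. Hence \eqref{e:cycle} holds. By Step 1, the vectors $\omega^i$ coincide, which is a contradiction.

The face is therefore mixed at $\bar u$ with probability at most
\[
2^{j\ell}K(j,\ell)\,\frac{(N+1)^{j-1}}{N^j}\le\frac{2^{j\ell+j}K(j,\ell)}{N+1}\le2^{j\ell+j}K(j,\ell)\,\frac\delta\rho .
\]
There are $3^s$ faces. By a union bound, none is mixed at $\bar u$ with probability at least $1-C_s\delta/\rho$, for a constant $C_s\ge1$ that depends only on $s$.

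{\em Step 3: Convergence.} Suppose that no face is mixed at $\bar u$. Let $F_0$ be the face at $\bar u$ with all coordinates free. Given $F_t$ with $t<s$, choose a free coordinate $k$ for which $\omega_k$ is constant on $F_t$. Obtain $F_{t+1}$ by fixing $e_k$ at that constant.

The faces are nested, so $\omega$ has the prescribed sign on $F_t$ in every coordinate fixed in $F_{t+1}$. The mapping $v\mapsto\bar u+\delta\omega(v)$ thus sends $F_t$ into $F_{t+1}$. Since $v^0\in F_0$, we obtain $v^s\in F_s$. Since $F_s\subset F_{s-1}$, we also obtain $v^{s+1}\in F_s$. The set $F_s$ is a single point, so $v^{s+1}=v^s$. Finally, this equality and \eqref{e:sandwich} imply
\[
f_+\big(\bar u,x(v^s)\big)=f\big(v^s,x(v^s)\big)=p_0(v^s)\le p_+(\bar u).
\]
Hence $x(v^s)$ is a robust minimizer, and equality holds throughout.\qed

\medskip
\noindent{\bf Proof of Theorem \ref{t:dec}(b).} Let $\Gamma$ consist of the multiples of $\delta/2$ in $[-\rho-\delta,\rho+\delta]$, together with a symbol $\infty$. Consider the tree whose nodes are the sequences in $\Gamma$ of length at most $s$, and give each inner node an independent uniform sign. A decision is a leaf $y=(y_1,\dots,y_s)$ together with the signs on its path, where $\omega_k$ is the sign of the node $(y_1,\dots,y_{k-1})$. Its cost is
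\[
f\big(u,(y,\omega)\big)=\frac Ls\sum_{k\,:\,y_k<\infty}\max\{0,\ \omega_ku_k-y_k\}.
\]
This is of the required form once the slope and intercept of each term are included among the decision variables, with both equal to zero when $y_k=\infty$. Order the decisions lexicographically by $y$. Assumptions \ref{a:mon} and \ref{a:ties} hold, and the leaf $(\infty,\dots,\infty)$ shows that $p_0=p_+=0$.

A solve at $v$ walks down the tree. At each node it reads the sign $\omega_k$ and takes for $y_k$ the least element of $\Gamma$ with $y_k\ge\omega_kv_k$. Its answer depends only on the signs along this path.

Fix $\bar u$. Call the $k$th edge of a path {\em safe} if $y_k\ge\omega_k\bar u_k+\delta/2$. An unsafe edge contributes more than $L\delta/(2s)$ to the worst-case cost, so success requires a returned path whose edges are all safe. If $\omega_k(v_k-\bar u_k)\le0$, then the edge chosen by the solve at $v$ is unsafe. Indeed, $\Gamma$ has an element in $[\omega_k\bar u_k,\ \omega_k\bar u_k+\delta/2)$, and $y_k$ does not exceed it.

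Expose each sign when its node is first visited. For $k=1,\dots,s+1$, let $t_k$ be the index of the first solve whose first $k-1$ edges are safe, with $t_k=\infty$ if there is none. We may assume that $t_1=1$. For $k\le s$, the node that solve $t_k$ reaches after $k-1$ edges has not been visited before, because an earlier visit would have used the same safe edges. Its sign $\omega_k$ is therefore independent of everything exposed so far, including the point $v$ of that solve.

Let $I_k$ be the indicator of the event $\omega_k=-\operatorname{sgn}(v_k-\bar u_k)$ in solve $t_k$, where $\operatorname{sgn}0=1$. If $t_k=\infty$, let $I_k$ be an independent fair bit instead. The variables $I_1,\dots,I_s$ are exposed in this order and are independent fair bits. When $t_k<\infty$ and $I_k=1$, the $k$th edge of solve $t_k$ is unsafe, so $t_{k+1}\ge t_k+1$. Success thus implies
\[
T\ge t_{s+1}\ge1+\sum_{k=1}^sI_k ,
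\]
and has probability at most $2^{-s}\sum_{i<T}\binom si$. Averaging over $\bar u$ shows that some assignment of signs satisfies the same bound.\qed

\medskip
To remove the ties when solves are confined to a fixed finite set $V$, add $\sum_k\varepsilon^k\operatorname{rank}(y_k)$ to the objective function, where the rank is taken in $\Gamma$. The positive costs that occur on $V$ are bounded away from zero. For small $\varepsilon>0$, the minimizer at each $v\in V$ is therefore unique and is the decision returned above. Worst-case costs change by $O(\varepsilon)$, so the bound persists for any tolerance below $L\delta/(2s)$.

\begin{thebibliography}{99}\small
\bibitem{ABRW} K.-M. Aigner, M. Betz, F. R\"osel, and L. Weidner. The value of information and the distributionally robust solution. arXiv:2612.39687, 2026.
\bibitem{BDOW} D. Bartl, S. Drapeau, J. Ob\l\'oj, and J. Wiesel. Sensitivity analysis of Wasserstein distributionally robust optimization problems. {\em Proceedings of the Royal Society A}, 477, 2021.
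\bibitem{BV} R. Beier and B. V\"ocking. Typical properties of winners and losers in discrete optimization. {\em SIAM Journal on Computing}, 35:855--881, 2006.
\bibitem{BHKM} A. Ben-Tal, E. Hazan, T. Koren, and S. Mannor. Oracle-based robust optimization via online learning. {\em Operations Research}, 63:628--638, 2015.
\bibitem{BS03} D. Bertsimas and M. Sim. Robust discrete optimization and network flows. {\em Mathematical Programming}, 98:49--71, 2003.
\bibitem{BS04} D. Bertsimas and M. Sim. The price of robustness. {\em Operations Research}, 52:35--53, 2004.
\bibitem{Buchheim} C. Buchheim. A note on the nonexistence of oracle-polynomial algorithms for robust combinatorial optimization. {\em Discrete Applied Mathematics}, 285:591--593, 2020.
\bibitem{CLSS} R. Chen, B. Lucier, Y. Singer, and V. Syrgkanis. Robust optimization for non-convex objectives. arXiv:1707.01047, 2017.
\bibitem{GKL} J. Gotoh, M. J. Kim, and A. E. B. Lim. Worst-case sensitivity. arXiv:2010.10794, 2020.
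\bibitem{KM} M. Klazar and A. Marcus. Extensions of the linear bound in the F\"uredi--Hajnal conjecture. {\em Advances in Applied Mathematics}, 38:258--266, 2007. arXiv:math/0507164.
\bibitem{MTM} C. J. Maddison, D. Tarlow, and T. Minka. A$^*$ sampling. In {\em Advances in Neural Information Processing Systems 27}, 2014.
\bibitem{MT} A. Marcus and G. Tardos. Excluded permutation matrices and the Stanley--Wilf conjecture. {\em Journal of Combinatorial Theory, Series A}, 107:153--160, 2004.
\bibitem{Pang} C. H. J. Pang. First order dependence on uncertainty sets in robust optimization. arXiv:1006.1818, 2010.
\bibitem{Royset} J. O. Royset. On robustness in nonconvex optimization with application to defense planning. arXiv:2208.09725, 2022.
\bibitem{SS} I. Schurr and T. Szab\'o. Finding the sink takes some time: An almost quadratic lower bound for finding the sink of unique sink oriented cubes. {\em Discrete \& Computational Geometry}, 31:627--642, 2004.
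\bibitem{TaShma} N. Ta-Shma. A simple proof of the isolation lemma. Electronic Colloquium on Computational Complexity, TR15-080, 2015.
\bibitem{WW} S. Weber and J. Widmer. Realizability makes a difference: A complexity gap for sink-finding in USOs. arXiv:2207.05985, 2022.
\end{thebibliography}

\end{document}
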